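\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FISTA}{\texttt{FISTA}}
\newcommand{\Sweep}{\texttt{Sweep}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{How Many Restart Tests Does Parameter-Free Acceleration Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On composite convex problems with quadratic growth, parameter-free variants of FISTA reduce the error by a factor $e^{-K\sqrt{\mu/L}\,N}$ in $N$ steps without knowing the growth parameter $\mu$ or the Lipschitz constant $L$. They do so by means of \emph{tests}: they inspect function values or inner products and change their coefficients accordingly. We determine how many tests are needed. For every $r\geq0$, the best rate that a deterministic first-order method with $r$ tests can guarantee for all $\mu$ at once is
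\[
\exp\Big(-\Theta\Big(\frac{\sqrt{\mu/L}\;N}{\log\log\cdots\log N}\Big)\Big),
\]
where the logarithm is iterated $r+1$ times and the constants are absolute. The accelerated rate therefore requires $\log^*N-\mathcal O(1)$ tests. A restarted FISTA attains it with $\log^*N+\mathcal O(1)$ tests, even when $L$ is unknown as well. If the guarantee has to hold at every iteration up to $N$, the iterated logarithm becomes $1+\log N/(r+1)$, again with matching bounds. The lower bounds hold for smooth strongly convex functions and arbitrary coefficients, and each test may reveal all past function values and inner products. The iterated logarithm is invisible on quadratics, for which one test is enough.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^d}\;F(x):=f(x)+h(x),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient and $h$ is a proper l.s.c.\ convex function whose proximal operator is available. Suppose that the set $X^*$ of minimizers is not empty and that $F$ grows quadratically away from it:
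\begin{equation}\label{eq:qg}
(\forall x\in\R^d)\qquad \frac{\mu}{2}\,d(x,X^*)^2\leq F(x)-F^*.
\end{equation}
Let $\kappa=\mu/L$. When FISTA \cite{BT} is restarted with a period of order $1/\sqrt\kappa$, its error after $N$ iterations decays like $e^{-K\sqrt\kappa N}$ \cite{NNG}. This is optimal up to the value of $K$ \cite{Nes04}. The period depends on $\mu$, which is rarely known.

Many methods recover this rate by observing the run. Nesterov \cite{Nes13}, Lin and Xiao \cite{LX} and Fercoq and Qu \cite{FQ19} monitor the composite gradient mapping, while Alamo, Krupa and Limon \cite{AKL} monitor function values. The Free-FISTA algorithm of Aujol, Calatroni, Dossal, Labarri\`ere and Rondepierre \cite{Free} dispenses with both $\mu$ and $L$. It checks a descent inequality at each iteration and compares function values at each restart. Recent schemes adapt to more general growth and smoothness conditions \cite{WG,JTZ,KVDG}. All these algorithms alternate two kinds of operations: linear combinations of vectors, and \emph{tests}, in which scalar measurements decide the next coefficients.

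Schemes with no tests, or almost none, have weaker guarantees. Roulet and d'Aspremont \cite{RdA} run a grid of restart schedules and keep the best result. Fercoq and Qu \cite{FQ20} mix many periods in one fixed sequence, as in the universal restart strategy of \cite{LSZ}. Both approaches lose logarithmic factors. Aujol, Dossal and Rondepierre \cite{ADR} show that FISTA without restart adapts to $\mu$ at one accuracy chosen in advance, but its error then decays only polynomially. On the negative side, Arjevani and Shamir \cite{AS} prove lower bounds for methods whose coefficients do not depend on the objective. To our knowledge, no lower bound quantifies what is lost when a method may look at the objective only a limited number of times.

This leaves a basic question about Free-FISTA and its relatives. Are the tests an artifact of the way these algorithms were designed, or does parameter-free acceleration require them? If it does, how many? The question delimits what can be achieved by optimizing fixed coefficients, as in performance estimation \cite{DT}. It also has a computational meaning, since on a distributed machine each test is a global synchronization.

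\medskip

In this paper we answer it up to absolute constants. Say that a method has \emph{overhead} $W$ if, without knowing $\mu$, it guarantees
\begin{equation}\label{eq:overhead}
F(x_N)-F^*\leq 2\exp\Big(-\frac{\sqrt\kappa\,N}{W}\Big)\big(F(x_0)-F^*\big)
\end{equation}
for every $\mu$ and every problem \eqref{eq:pb}--\eqref{eq:qg}. Table~\ref{tab} gives the smallest possible overhead. No fixed number of tests gives the accelerated rate, but each additional test replaces the overhead by its logarithm. The number of tests needed grows like $\log^*N$, the number of logarithms that bring $N$ down to $1$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Guarantee required & Optimal overhead with $r$ tests & Tests for bounded overhead\\
\midrule
at step $N$ (Theorem~\ref{thm:main}) & $\Theta(\underbrace{\log\cdots\log}_{r+1}N)$ & $\log^*N\pm\mathcal O(1)$\\
at all steps $n\leq N$ (Theorem~\ref{thm:any}) & $\Theta\big(1+\frac{\log N}{r+1}\big)$ & $\Theta(\log N)$\\
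\bottomrule
\end{tabular}
\caption{The cost of not knowing $\mu$.}\label{tab}
\end{table}

Our algorithms use two ingredients of \cite{Free}: a run of FISTA never ends above its starting value, and ratios of differences of function values carry information on $\kappa$. The main work is in the lower bounds. They combine an inequality for polynomials, of the kind studied by Ivanov and Totik \cite{IT}, with Nesterov's worst-case chain \cite{Nes04} and a construction that hides a new problem close to the minimizer of an old one. The adversary is built as the method proceeds, in the tradition of \cite{NY}. Hierarchies of iterated logarithms are known for limited adaptivity in other fields, for instance in best-arm identification \cite{AAAK}.

\section{Preliminaries and notations}

As in \cite{Free}, we write $F\in\mathcal H_L$ for the assumptions on \eqref{eq:pb} and $F\in\mathcal G^2_\mu$ for \eqref{eq:qg}. We assume $0<\mu\leq L$ and $F(x_0)<+\infty$, and we set $\Delta(x)=F(x)-F^*$. A \emph{power of two} is one of $1,2,4,\dots$ The iterated logarithms are
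\[
\lg_0N=N,\qquad \lg_{i+1}N=\max\{1,\log_2(\lg_iN)\},\qquad \log^*N=\min\{i:\lg_iN=1\}.
\]

\subsection{Methods with few tests}

The methods we consider form linear combinations of the vectors they have computed, and apply $\nabla f$ and proximal operators of $h$ to them. A \emph{query} is a point at which $f$ or $\nabla f$ is evaluated. A \emph{test} reveals all values of $f$ and $h$ evaluated so far and all inner products between vectors computed so far. Coefficients and step sizes depend on the problem only through the outcomes of earlier tests and the constant given as input.

The lower bounds only need $h=0$ and $x_0=0$, in which case the model reads as follows.

\begin{definition}\label{def:method}
A \emph{method with budget $N$} forms the points
\begin{equation}\label{eq:method}
x_t=-\sum_{s<t}a_{t,s}\nabla f(x_s),\qquad t=0,\dots,N.
\end{equation}
Its queries are $x_0,\dots,x_{N-1}$ and its output is $x_N$. A test at time $\tau\leq N$ takes place just before $x_\tau$ is formed. It reveals $f(x_s)$ and $\langle\nabla f(x_s),\nabla f(x_{s'})\rangle$ for all $s,s'<\tau$.

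\emph{Phase $i$} begins after the $i$-th test (at the start if $i=0$) and ends with the next test or with the output. When it begins, the method decides when and how it will end, and chooses the coefficients of all the points formed during it. These choices are arbitrary functions of $N$, $L$ and the outcomes of the first $i$ tests. The method \emph{has $r$ tests} if it never performs more than $r$.
\end{definition}

There is no restriction on memory, on the size of the coefficients, or on the computations made at a test. For $r=0$ we obtain all fixed-step methods. Restart criteria, line searches and the conjugate gradient method are obtained with larger $r$.

An \emph{anytime method} also provides an output $\hat x_n$ after $n$ queries, for each $n\leq N$. This output has the form \eqref{eq:method}, with coefficients that depend only on the tests made at times $\tau\leq n$. Stopping such a method at time $n$ gives a method with budget $n$.

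\subsection{Runs and sweeps}

Let $\FISTA(x,\ell;M)$ be the result of $\ell$ iterations of FISTA \cite{BT} started at $x$ with constant step $1/M$. Each iteration maps an extrapolated point $y$ to $y^+=\mathrm{prox}_{h/M}(y-\nabla f(y)/M)$, and we count it as two queries, $y$ and $y^+$. The run is \emph{valid} if all its iterations satisfy
\begin{equation}\label{eq:descent}
f(y^+)\leq f(y)+\langle\nabla f(y),y^+-y\rangle+\frac M2\|y^+-y\|^2 .
\end{equation}
This is always the case when $M\geq L$. The next statement is \cite[Theorem~4.4]{BT} together with \cite[Proposition~1(ii)]{Free}. Both proofs use the smoothness of $f$ only through \eqref{eq:descent}.

\begin{lemma}[\cite{BT,Free}]\label{lem:fista}
Let $F\in\mathcal H_L\cap\mathcal G^2_\mu$. If the run $x^+=\FISTA(x,\ell;M)$ is valid, then
\[
F(x^+)\leq F(x)\qquad\text{and}\qquad\Delta(x^+)\leq\frac{2M\,d(x,X^*)^2}{(\ell+1)^2}\leq\frac{4M}{\mu\ell^2}\Delta(x).
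\]
\end{lemma}

For $M\geq\mu$, let $\ell(M)$ be the smallest power of two that is at least $\sqrt{8M/\mu}$. Then $\ell(M)<6\sqrt{M/\mu}$, and a valid run of length at least $\ell(M)$ halves $\Delta$.

Given a finite set $P$ of periods and $b>0$, the operation $\Sweep(x,P,b;M)$ starts from $x$ and performs $\lfloor b/\ell\rfloor$ runs of length $\ell$ for each $\ell\in P$ in turn. Each run starts where the previous one ended. A sweep takes at most $|P|\,b$ iterations and contains no test. If all its runs are valid, Lemma~\ref{lem:fista} gives
\begin{equation}\label{eq:sweep}
\Delta\big(\Sweep(x,P,b;M)\big)\leq2^{-\lfloor b/\ell\rfloor}\Delta(x)\qquad\text{for every }\ell\in P\text{ with }\ell\geq\ell(M).
\end{equation}

\section{Parameter-free acceleration with few tests}

A sweep over all powers of two up to $N$ has overhead $\mathcal O(\log N)$. To do better, one has to shorten the list of periods. We first explain how one test does this, and then state the main results. Their proofs are in Appendix~\ref{sec:proofs}.

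\subsection{What one test reveals}

A test cannot determine $\mu$, because $F$ may be much flatter near $X^*$ than in the region visited so far. It does not have to. If the right period is far longer than the observed progress suggests, then this progress already exceeds what \eqref{eq:overhead} asks for. Only a few periods remain relevant.

For powers of two $b<B$ and $m\in[0,+\infty]$, let $\cP(m,b,B)$ be the set of powers of two in
\[
[\,b/m,\;B/m\,)\;\cup\;(\,b,\;B\,],
\]
the first interval being empty if $m\in\{0,+\infty\}$. This set has at most $2\log_2(B/b)$ elements.

\begin{lemma}\label{lem:local}
Let $F\in\mathcal H_L\cap\mathcal G^2_\mu$, and let $b<B$ and $\ell\geq\ell(M)$ be powers of two. Assume that $\Delta(x')\leq2^{-\lfloor b/\ell\rfloor}\Delta(x_0)$ and that the run $x''=\FISTA(x',b;M)$ is valid. Set
\begin{equation}\label{eq:m}
m=\log_2\frac{F(x_0)-F(x'')}{F(x')-F(x'')},
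\end{equation}
with $m=+\infty$ if the denominator vanishes. Then $\ell\in\cP(m,b,B)$ or $\Delta(x'')\leq2^{-\lfloor B/\ell\rfloor}\Delta(x_0)$.
\end{lemma}

The quotient in \eqref{eq:m} has the form used in \cite{Free} to estimate $\kappa$.

\subsection{A fixed budget}

Algorithm~\ref{alg:fixed} applies Lemma~\ref{lem:local} repeatedly. When $J$ periods are left, it gives each of them a fraction of order $J^{-3}$ of the budget. One test then leaves $\mathcal O(\log J)$ periods. If $L$ is unknown, several step sizes are run side by side, and the same test shortens their list too. There is no backtracking loop.

\begin{algorithm}[h]
\caption{Restarted FISTA with few tests}\label{alg:fixed}
\begin{algorithmic}
\Require $x_0$, $N\geq2$, $r\geq0$, and either $L$ or any $L_0\in[\mu,L]$
\State $B\gets$ the largest power of two with $B\leq N/2$
\State $P\gets\{1,2,4,\dots,B\}$, \ $J\gets|P|$, \ $x\gets x_0$
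\State $\cM\gets\{L\}$ if $L$ is known, and $\cM\gets\{L_0\ell^2:\ell\in P\}$ otherwise
\While{$J\geq128$ and fewer than $r$ passes of this loop have been made}
\State $q\gets\lceil3\log_2J\rceil$, \ $b\gets2^{-q}B$, \ $P'\gets P\cup\{2^{-q}\ell:\ell\in P,\ \ell\geq2^q\}$
\For{$M\in\cM$}
\State $x'_M\gets\Sweep(x,P',b;M)$, \ $x''_M\gets\FISTA(x'_M,b;M)$
\EndFor
\State \textbf{Test:} find the least $M\in\cM$ whose runs in this pass were all valid (if none, return $x$),
\State \hphantom{\textbf{Test:}} and compute $m$ by \eqref{eq:m} from $x'_M$ and $x''_M$
\State $x\gets x''_M$, \ $P\gets\cP(m,b,B)$, \ $J\gets2q$
\State if $L$ is unknown, $\cM\gets\{M,4M,\dots,4^{q-1}M\}$
\EndWhile
\State $z_M\gets\Sweep\big(x,P,\frac{B}{2J|\cM|};M\big)$ for each $M\in\cM$
\State \Return $z_L$ if $L$ is known; otherwise the best of $x$ and the $z_M$ (one more test)
\end{algorithmic}
\end{algorithm}

Our main theorem states that no method makes substantially better use of its tests.

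\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $N\geq2$ and $r\geq0$.
\begin{enumerate}
\item[(i)] Let $F\in\mathcal H_L\cap\mathcal G^2_\mu$. Given $L$, Algorithm~\ref{alg:fixed} makes at most $N$ queries and $r$ tests, and its output $z$ satisfies
\[
F(z)-F^*\leq2\exp\Big(-\frac{\sqrt\kappa\,N}{C\,\lg_{r+1}N}\Big)\big(F(x_0)-F^*\big).
\]
Given only $L_0\in[\mu,L]$ and run with $r+1$ in place of $r$, it achieves the same bound with at most $N$ queries and $r+2$ tests.
\item[(ii)] For every method with budget $N$ and $r$ tests, even one that knows $L$, there are $\mu$ with $\kappa\geq N^{-2/3}/16$ and a $\mu$-strongly convex function $f$ of class $C^2$ with $L$-Lipschitz gradient such that
\[
f(x_N)-f^*\geq\exp\Big(-\frac{C\sqrt\kappa\,N}{\lg_{r+1}N}\Big)\big(f(x_0)-f^*\big)>0 .
\]
\end{enumerate}
\end{theorem}

The function in (ii) satisfies $\sqrt\kappa N\geq N^{2/3}/4$. Comparing (ii) with \eqref{eq:overhead} therefore gives
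\[
\frac1W\leq\frac{C}{\lg_{r+1}N}+\frac{4\ln2}{N^{2/3}} .
\]
The order of this bound would not change if the factor $2$ in \eqref{eq:overhead} were replaced by a polynomial in $N$ and $1/\kappa$. We obtain the first line of Table~\ref{tab}.

\begin{corollary}\label{cor}
The smallest overhead of a method with budget $N$ and $r$ tests is $\Theta(\lg_{r+1}N)$, uniformly in $r$. For each fixed $W$, overhead $W$ requires $\log^*N-\mathcal O(1)$ tests, even if $L$ is known. Conversely, $\log^*N+2$ tests give an overhead bounded by an absolute constant, even if only some $L_0\in[\mu,L]$ is known.
\end{corollary}

\begin{remark}
For $r\geq1$, Theorem~\ref{thm:main}(ii) cannot be proved with quadratic functions. On a quadratic, $N$ gradient steps generate a Krylov space. One final test then provides enough inner products to compute the conjugate gradient iterate of index $N-1$. With any fixed positive number of tests, smooth strongly convex functions are thus harder than quadratics by an unbounded factor. When $\mu$ is known, the two classes have the same complexity up to a constant.
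\end{remark}

\subsection{Guarantees at every iteration}

Free-FISTA can be stopped at any time, whereas Algorithm~\ref{alg:fixed} uses the value of $N$. The freedom to stop costs many more tests. Algorithm~\ref{alg:any} performs one test each time the length of its sweeps has been multiplied by $2^\sigma$.

\begin{algorithm}[h]
\caption{Anytime restarted FISTA with few tests}\label{alg:any}
\begin{algorithmic}
\Require $x_0$, $L$, an integer $\sigma\geq1$
\State $P\gets\{1,2,\dots,2^{\sigma-1}\}$, \ $x\gets x_0$ \Comment{the output at any time is the current $x$}
\For{$k=0,1,2,\dots$}
\State $x\gets\Sweep(x,P,2^k;L)$
\If{$\sigma$ divides $k+1$}
\State $x'\gets x$, \ $x''\gets\FISTA(x',2^k;L)$, \ $x\gets x''$
\State \textbf{Test:} compute $m$ by \eqref{eq:m} and set $P\gets\cP(m,2^k,2^{k+\sigma})$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:any}
There is an absolute constant $C$ such that the following holds for all $N\geq2$ and $r\geq0$, with $\sigma=1+\lfloor(1+\log_2N)/(r+1)\rfloor$.
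\begin{enumerate}
\item[(i)] Let $F\in\mathcal H_L\cap\mathcal G^2_\mu$. Algorithm~\ref{alg:any} makes at most $r$ tests during its first $N$ queries, and for all $n$,
\[
F(\hat x_n)-F^*\leq2\exp\Big(-\frac{\sqrt\kappa\,n}{C\sigma}\Big)\big(F(x_0)-F^*\big).
\]
\item[(ii)] For every anytime method with budget $N$ and $r$ tests, there are $n\in[\sqrt N,N]$, $\mu$ with $\kappa\geq n^{-2/3}/16$, and a $\mu$-strongly convex function $f$ of class $C^2$ with $L$-Lipschitz gradient such that
\[
f(\hat x_n)-f^*\geq\exp\Big(-\frac{C\sqrt\kappa\,n}{\sigma}\Big)\big(f(x_0)-f^*\big)>0 .
\]
\end{enumerate}
\end{theorem}

In particular, a method with the anytime accelerated rate of Free-FISTA needs $\Omega(\log N)$ tests during its first $N$ steps. Algorithm~\ref{alg:any} with $\sigma=1$ matches this without using $N$.

\begin{remark}
We have not optimized the absolute constants. The constant in the exponent of our upper bounds is much smaller than the value $1/12$ that \cite{Free} approaches with frequent tests. When $L$ is unknown, Algorithm~\ref{alg:fixed} still evaluates $f$ at every iteration; it only postpones the decisions based on these values. The lower bounds concern the deterministic methods of Definition~\ref{def:method}. We do not treat random coefficients or coordinatewise nonlinear updates.
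\end{remark}

\appendix
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:local}}

We have $F(x'')\leq F(x')\leq F(x_0)$. If $\ell>B$, the second alternative follows. If $b<\ell\leq B$, the first one holds by definition.

Let now $\ell\leq b$. The run from $x'$ to $x''$ halves $\Delta$, so
\begin{equation}\label{eq:loc}
\Delta(x'')\leq F(x')-F(x'')\leq2^{-m}\Delta(x_0).
\end{equation}
This settles the case $m=+\infty$. Otherwise, the map $u\mapsto\frac{F(x_0)-u}{F(x')-u}$ is nondecreasing on $(-\infty,F(x'))$. Comparing its values at $F^*$ and $F(x'')$ gives
\[
2^m\geq\Delta(x_0)/\Delta(x')\geq2^{b/\ell},
\]
that is, $\ell\geq b/m$. If $\ell<B/m$, then $\ell\in\cP(m,b,B)$. If not, $m\geq B/\ell$ and \eqref{eq:loc} gives the second alternative.\qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

\emph{Cost.} At all times $|P|\leq J$ and $|\cM|\leq J$. A pass of the loop replaces $J\geq128$ by
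\begin{equation}\label{eq:J}
2q\leq6\log_2J+2\leq J/2 .
\end{equation}
Since $J=1+\log_2B$ initially, we have $q\leq\log_2B$, so $b$ is a power of two. A pass takes at most $J(2J+1)b\leq3B/J$ iterations. By \eqref{eq:J}, the whole loop takes at most $6B/128$ iterations. The final sweeps take at most $B/2$. There are thus at most $2B\leq N$ queries.

After $i$ passes we have $J\leq64\lg_{i+1}N$. This holds for $i=0$, and it propagates because
\[
6\log_2(64\lg_{i+1}N)+2\leq44\lg_{i+2}N .
\]
When the loop ends, we therefore have $J\leq128\lg_{r+1}N$.

\emph{Error.} Let $M^*=L$ if $L$ is known. Otherwise let $M^*$ be the least number $4^aL_0\geq L$ with $a\in\mathbb N$. Put $\ell^*=\ell(M^*)$, so that $\ell^*<12/\sqrt\kappa$. The value $F(x)$ never increases, and $F(z)\leq F(x)$. If $\ell^*>B$, then $\sqrt\kappa N<48$ and the claim follows for $C$ large enough.

Assume $\ell^*\leq B$. We show that, initially and after each pass, at least one of the following holds:
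\[
\text{(A)}\quad\Delta(x)\leq2^{-B/\ell^*}\Delta(x_0),\qquad\qquad\text{(B)}\quad M^*\in\cM\ \text{ and }\ \ell^*\in P .
\]
Initially (B) holds; when $L$ is unknown, this uses $2^a\leq\sqrt{M^*/\mu}\leq\ell^*\leq B$. Once true, (A) stays true.

Suppose that (B) holds before a pass. The runs with parameter $M^*$ are valid, so the test selects some $M$ with $\mu\leq M\leq M^*$. Hence $\ell^*\geq\ell(M)$. By \eqref{eq:sweep}, Lemma~\ref{lem:local} applies with $\ell=\ell^*$. After the pass, either (A) holds or $\ell^*$ belongs to the new set $P$. If $M^*<4^qM$, then $M^*$ belongs to the new set $\cM$, and we are done. If $M^*\geq4^qM$, then $2^{-q}\ell^*\geq\sqrt{8M/\mu}\geq1$. Thus $2^{-q}\ell^*$ belongs to $P'$ and is at least $\ell(M)$. Since $b/(2^{-q}\ell^*)=B/\ell^*$, inequality \eqref{eq:sweep} gives (A).

An early return can only occur under (A), and (A) implies the claim. If (B) holds when the loop ends, \eqref{eq:sweep} applied to $z_{M^*}$ and $B>N/4$ give
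\[
\Delta(z)\leq2\cdot2^{-B/(2J|\cM|\ell^*)}\Delta(x_0)\leq2\exp\Big(-\frac{\sqrt\kappa\,N}{140\,J|\cM|}\Big)\Delta(x_0).
\]
If $L$ is known, $J|\cM|\leq128\lg_{r+1}N$. If it is not and $r+1$ passes are allowed, then
\[
J|\cM|\leq128^2(\lg_{r+2}N)^2\leq2\cdot128^2\lg_{r+1}N,
\]
and there are at most $r+2$ tests.\qed

\subsection{Proof of Theorem~\ref{thm:any}(i)}

The $j$-th test follows a run of length $2^{j\sigma-1}$. If it occurs within $N$ queries, then $j\leq(1+\log_2N)/\sigma<r+1$.

Let $\ell^*=\ell(L)$. We claim that $\Delta(x)\leq2^{-\lfloor2^k/\ell^*\rfloor}\Delta(x_0)$ after the sweep of index $k$. For $k<\sigma$, either $\ell^*>2^k$ or $\ell^*\in P$, so the claim follows from Lemma~\ref{lem:fista} and \eqref{eq:sweep}. Suppose that it holds at an index $k$ where a test is made. Apply Lemma~\ref{lem:local} with $b=2^k$ and $B=2^{k+\sigma}$. Either $\ell^*$ belongs to the new set $P$, or the bound required at index $k+\sigma$ already holds. In both cases the claim holds for $k+1,\dots,k+\sigma$.

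Since $|P|\leq2\sigma$, steps $0,\dots,k$ use at most $12\sigma2^k$ queries. If $k\geq-1$ is the last step completed after $n$ queries, then $n<24\sigma2^k$. Hence $\Delta(\hat x_n)\leq2\cdot2^{-n/(24\sigma\ell^*)}\Delta(x_0)$, and $\ell^*<6/\sqrt\kappa$.\qed

\subsection{Sketch of the proof of the lower bounds}

By scaling we may take $L=2$. A power of two $\ell\geq2$ will be called a \emph{scale}. It corresponds to $\mu\approx\ell^{-2}$, for which the accelerated rate is $e^{-\Theta(N/\ell)}$. Suppose that, up to some test, the method has been kept at distance $e^{-N/(\ell V)}$ from the minimizer. It is then behind schedule at all scales between $\ell$ and $\ell\sqrt V$, and there are $J\approx\log V$ of them. We proceed as follows.
\begin{enumerate}
\item New variables can be added to the objective so that their optimal value is felt only near the old minimizer. Past tests are unaffected (Lemma~\ref{lem:layer}).
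\item If the new term is quadratic, the error of each point of the next phase is a polynomial in the eigenvalues. One polynomial cannot be small at many scales (Lemma~\ref{lem:poly}).
\item If the phase ends with the output, there is thus a scale at which the output has overhead of order $J$.
\item If it ends with a test, there is a scale at which only $\mathcal O(N/\sqrt J)$ queries come close to the minimizer. We hide there a chain that is too long for these queries (Lemma~\ref{lem:chain}). This restores the initial situation with $V\approx\sqrt J$.
\end{enumerate}
The square root lost in step 4 disappears under the next logarithm. This is why the final bound is tight.

\subsection{A polynomial cannot serve many scales}

For a scale $\ell$, let $\rho_\ell=\frac{\ell-1}{\ell+1}$. We will use the elementary relations
\begin{equation}\label{eq:rho}
\frac{(1-\rho_\ell)^2}{4\rho_\ell}=\frac1{\ell^2-1},\qquad\rho_\ell\geq e^{-2.2/\ell}.
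\end{equation}

\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial of degree at most $N$ with $p(0)=1$, let $D>0$, and let $S$ be a finite set of scales. If $|p|\leq e^{-D/\ell}$ on $[\ell^{-2},1]$ for every $\ell\in S$, then $|S|\,D\leq10N$.
\end{lemma}

\begin{proof}
Assume $S\neq\emptyset$, let $\bar\ell=\max S$ and $\rho=\rho_{\bar\ell}$, and put
\[
\lambda(\zeta)=\bar\ell^{-2}+(1-\bar\ell^{-2})\frac{2-\zeta-\zeta^{-1}}4,\qquad Q(\zeta)=\zeta^Np(\lambda(\zeta)).
\]
Then $Q$ is a polynomial. By \eqref{eq:rho}, $\lambda(\rho)=0$, so $Q(\rho)=\rho^N$. Let $\omega$ be the Poisson measure of the point $\rho$ on the unit circle, parametrized by $\theta\in(-\pi,\pi]$. Since $\ln|Q|$ is subharmonic,
\begin{equation}\label{eq:poisson}
-\frac{2.2N}{\bar\ell}\leq\ln|Q(\rho)|\leq\int\ln|p(\lambda(e^{i\theta}))|\,d\omega(\theta).
\end{equation}
We have $\lambda(e^{i\theta})\in[\bar\ell^{-2},1]$, so the integrand is nonpositive. We also have $\lambda(e^{i\theta})\geq\sin^2(\theta/2)$. For $\ell\in S$, the integrand is thus at most $-D/\ell$ on $E_\ell=\{\theta:|\sin(\theta/2)|\geq1/\ell\}$. A sum of distinct numbers $1/\ell$ is at most twice its largest term. Therefore
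\[
\ln|p(\lambda(e^{i\theta}))|\leq-\frac12\sum_{\ell\in S}\frac D\ell\,\mathbf 1_{E_\ell}(\theta).
\]
The Poisson measure satisfies $\omega\{|\theta|\leq\theta_0\}=\frac2\pi\arctan\big(\frac{1+\rho}{1-\rho}\tan\frac{\theta_0}2\big)$, and $\frac{1+\rho}{1-\rho}=\bar\ell$. Using $2\leq\ell\leq\bar\ell$ and the concavity of $\arctan$, we get
\[
\omega(E_\ell)=\frac2\pi\arctan\frac{\sqrt{\ell^2-1}}{\bar\ell}\geq\frac2\pi\arctan\Big(\frac{\sqrt3}2\Big)\frac\ell{\bar\ell}\geq0.45\,\frac\ell{\bar\ell}.
\]
Inserting these bounds in \eqref{eq:poisson} gives $0.225\,|S|D\leq2.2N$.
\end{proof}

\subsection{A chain with bounded gradient}

We need a version of Nesterov's function \cite[Section~2.1.4]{Nes04} in which the coupling terms grow only linearly.

\begin{lemma}\label{lem:chain}
For every integer $k\geq0$, scale $\ell$ and $\delta>0$, there is a convex function $\chi\in C^2(\R^{k+1})$ such that:
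\begin{enumerate}
\item[(a)] $\nabla^2\chi\preceq(1-\ell^{-2})\mathrm{Id}$ and $\|\nabla\chi\|\leq\delta\sqrt{k+1}$ everywhere;
\item[(b)] if $w$ is supported on the first $j$ coordinates, $0\leq j\leq k$, then $\nabla\chi(w)$ is supported on the first $j+1$;
\item[(c)] the minimizer of $\frac1{2\ell^2}\|w\|^2+\chi(w)$ is $(\delta\rho_\ell^{\,j})_{1\leq j\leq k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\psi\in C^2(\R)$ with $\psi(s)=s^2/2$ for $|s|\leq\delta$, $0\leq\psi''\leq1$ and $|\psi'|\leq2\delta$. With $c=(1-\ell^{-2})/4$, $\rho=\rho_\ell$ and the convention $w_0=\delta$, set
\[
\chi(w)=c\sum_{j=0}^k\psi(w_j-w_{j+1})+c(1-\rho)\psi(w_{k+1}).
\]
Each coordinate appears in two terms, which gives (a). Property (b) follows from $\psi'(0)=0$. At the point in (c), all arguments of $\psi$ lie in $[0,\delta]$. The $j$-th partial derivative of the objective there is $\delta\rho^{j-1}(\ell^{-2}\rho-c(1-\rho)^2)$, which vanishes by \eqref{eq:rho}.
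\end{proof}

Let $g_N$ be the function $\frac18\|\cdot\|^2+\chi$ obtained for $k=N$, $\ell=2$ and $\delta=1$. Its Hessian lies between $\frac14\mathrm{Id}$ and $\mathrm{Id}$, so with $L=2$ we may take $\kappa=1/8$. Its minimizer $x^*=(3^{-j})_j$ satisfies $\|x^*\|^2\leq1/8$. By (b), any point $x_t$ of the form \eqref{eq:method} is supported on the first $t$ coordinates. Whatever the number of tests,
\begin{equation}\label{eq:classical}
\|x_t-x^*\|\geq3^{-t-1},\qquad\frac{g_N(x_N)-g_N^*}{g_N(0)-g_N^*}\geq9^{-2N}\geq e^{-13\sqrt\kappa N}.
\end{equation}

\subsection{Hiding a problem near the minimizer}

From now on $N\geq N_0$, where $N_0$ is a sufficiently large absolute constant, and a method with budget $N$ is fixed.

\begin{lemma}\label{lem:layer}
Let $f\in C^2(\R^d)$ satisfy $\alpha\,\mathrm{Id}\preceq\nabla^2f\preceq\beta\,\mathrm{Id}$ with $\alpha>0$, and let $x^*$ be its minimizer. Assume that the method reaches phase $i$ on $f$, and that all points formed before this phase are at distance at least $R>0$ from $x^*$. Let $(x_t)_{t\in T}$ be the points formed in phases $0,\dots,i$, and let $a_{t,s}$ be their coefficients.

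Then there is a set $I\subset\{t\in T:\|x_t-x^*\|<R\}$ with the following property. Let $H$ be any symmetric matrix of size $d'$ and $\chi\in C^2(\R^{d'})$ any convex function such that, everywhere,
\[
\alpha\,\mathrm{Id}\preceq H,\qquad H+\nabla^2\chi\preceq\beta\,\mathrm{Id},\qquad\|\nabla\chi\|\leq RN^{-7}.
\]
Let $w^*$ minimize $\frac12\langle w,Hw\rangle+\chi(w)$. Then there is $\tilde f\in C^2(\R^{d+d'})$ such that:
\begin{enumerate}
\item[(a)] $(\alpha-N^{-2})\mathrm{Id}\preceq\nabla^2\tilde f\preceq(\beta+N^{-2})\mathrm{Id}$ and $\nabla\tilde f(x^*,w^*)=0$;
\item[(b)] the first $i$ tests have the same outcomes on $\tilde f$ as on $f$, so that phase $i$ ends at the same time and in the same way;
\item[(c)] the points formed on $\tilde f$ in phases $0,\dots,i$ are $(x_t,w_t)_{t\in T}$, where
\begin{equation}\label{eq:w}
w_t=-\sum_{s<t}a_{t,s}\big(Hw_s+\mathbf 1_I(s)\nabla\chi(w_s)\big).
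\end{equation}
\end{enumerate}
\end{lemma}

It is essential that $I$ does not depend on $H$ or $\chi$, and that no bound on the $w_t$ is needed.

\begin{proof}
Let $\nu=N+2$ and $\gamma=R/\nu$. Since $|T|<\nu$, one of the intervals $[j\gamma,(j+1)\gamma)$, $0\leq j<\nu$, contains none of the numbers $\|x_t-x^*\|$. Fix such a $j$ and let
\[
I=\{t\in T:\|x_t-x^*\|<j\gamma\}.
\]
Given $H$ and $\chi$, define $w_t$ by \eqref{eq:w} and put
\[
Z_1=\{(x_t,w_t):t\in I\}\cup\{(x^*,w^*)\},\qquad Z_0=\{(x_t,w_t):t\in T\setminus I\}.
\]
Then $|Z_1|\leq\nu$, and the distance between $Z_0$ and $Z_1$ is at least $\gamma$.

Fix a smooth function $\eta:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,+\infty)$. For $u\in\R^{d+d'}$, let
\[
\vartheta(u)=1-\prod_{z\in Z_1}\Big(1-\eta\big(\|u-z\|^2/\gamma^2\big)\Big)\in[0,1].
\]
This function equals $1$ near $Z_1$. Its support is a compact subset of the union $U$ of the open balls of radius $\gamma$ centered on $Z_1$, and $U\cap Z_0=\emptyset$. For an absolute constant $c_0$, we have $\|\nabla\vartheta\|\leq c_0\nu/\gamma$ and, in operator norm, $\|\nabla^2\vartheta\|\leq c_0\nu^2/\gamma^2$.

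Regard $\chi$ as a function of $u=(x,w)$. Choose a point $u_\Gamma$ in each connected component $\Gamma$ of $U$, and define
\[
\phi(u)=\vartheta(u)\big(\chi(u)-\chi(u_\Gamma)\big)\quad\text{for }u\in\Gamma,\qquad\phi=0\quad\text{outside }U.
\]
Then $\phi$ is of class $C^2$. It vanishes near $Z_0$, and $\nabla\phi=\nabla\chi$ on $Z_1$. Let $G=RN^{-7}$. Each component has diameter at most $2\nu\gamma$, so $|\chi(u)-\chi(u_\Gamma)|\leq2\nu\gamma G$ on $\Gamma$. The product rule gives
\[
\|\nabla^2\phi-\vartheta\nabla^2\chi\|\leq\frac{2c_0\nu G}\gamma+\frac{2c_0\nu^3G}\gamma\leq4c_0\nu^4N^{-7}\leq N^{-2}.
\]
We set $\tilde f(x,w)=f(x)+\frac12\langle w,Hw\rangle+\phi(x,w)$. Its Hessian is within $N^{-2}$ of the block diagonal matrix with blocks $\nabla^2f$ and $H+\vartheta\nabla^2\chi$. Together with $(x^*,w^*)\in Z_1$, this proves (a). Moreover,
\begin{equation}\label{eq:grad}
\nabla\tilde f(x_t,w_t)=\big(\nabla f(x_t),\;Hw_t+\mathbf 1_I(t)\nabla\chi(w_t)\big),\qquad t\in T.
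\end{equation}

No point formed before phase $i$ has its index in $I$. For these points, \eqref{eq:w} gives $w_t=0$, and hence $\tilde f(x_t,0)=f(x_t)$ and $\nabla\tilde f(x_t,0)=(\nabla f(x_t),0)$. By induction on time, the method forms the points $(x_t,0)$ on $\tilde f$ and observes the same numbers in its first $i$ tests. This is (b). It therefore uses the same coefficients throughout phase $i$, and (c) follows from \eqref{eq:grad}.
\end{proof}

\subsection{Eliminating one phase}

\begin{definition}
Let $0\leq i\leq N$, let $\ell$ be a scale, and let $V>0$ satisfy $\ell V\leq2N^{1/3}$. A function $f$ of class $C^2$ with minimizer $x^*$ is \emph{$(\ell,V)$-hard before phase $i$} if
\[
(\ell^{-2}-2iN^{-2})\mathrm{Id}\preceq\nabla^2f\preceq(1+2iN^{-2})\mathrm{Id},\qquad\|x^*\|^2\leq1+2iN^{-2},
\]
the method reaches phase $i$ on $f$, and all points formed before this phase are at distance at least $e^{-N/(\ell V)}$ from $x^*$.
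\end{definition}

This property is preserved when $V$ is decreased. For $N\geq N_0$ and every scale $\ell\leq2N^{1/3}$, we have
\begin{equation}\label{eq:slack}
(2i+2)N^{-2}\leq\ell^{-2}/2,
\end{equation}
so all the functions below are strongly convex.

\begin{proposition}\label{prop:phase}
Let $f$ be $(\ell,V)$-hard before phase $i$, with $V\geq4$ and $i<N$, and let $J=\lfloor\frac12\log_2V\rfloor$.
\begin{enumerate}
\item[(a)] If phase $i$ ends with the output, there is a $\mu$-strongly convex function $\tilde f$ of class $C^2$, with $2$-Lipschitz gradient and $\kappa=\mu/2\geq N^{-2/3}/16$, on which the output $\tilde x_N$ satisfies
\[
\tilde f(\tilde x_N)-\tilde f^*\geq e^{-54\sqrt\kappa N/J}\big(\tilde f(0)-\tilde f^*\big)>0 .
\]
\item[(b)] If phase $i$ ends with a test, there are a scale $\ell'$ and a function that is $(\ell',\sqrt J/27)$-hard before phase $i+1$.
\end{enumerate}
\end{proposition}

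\begin{proof}
Let $m=N/(\ell V)$ and $\Lambda=\{\ell,2\ell,\dots,2^{J-1}\ell\}$. Since $J\leq2^J\leq\sqrt V$, every $\ell'\in\Lambda$ satisfies
\begin{equation}\label{eq:window}
\ell'J\leq\ell V\leq2N^{1/3},\qquad m\leq\frac N{\ell'J}.
\end{equation}
Also $m\geq N^{2/3}/2$, so that for $N\geq N_0$,
\begin{equation}\label{eq:small}
\sqrt{N+1}\,e^{-m}\leq N^{-7}.
\end{equation}

\emph{The quadratic layer.} Apply Lemma~\ref{lem:layer} to $f$ with $R=e^{-m}$, and let $T$ and $I$ be the resulting sets. The construction of $I$ does not involve $\alpha$ or $\beta$. Define polynomials $p_t$, $t\in T$, recursively by
\[
1-p_t(\lambda)=-\lambda\sum_{s<t}a_{t,s}\big(1-p_s(\lambda)-\mathbf 1_I(s)\big).
\]
Then $p_t(0)=1$ and $\deg p_t\leq t$. For $\ell'\in\Lambda$, write $\|p\|_{\ell'}$ for the maximum of $|p|$ on $[\ell'^{-2},1]$.

Fix any $\ell'\in\Lambda$. For each $t\in T$, choose $\lambda_t\in[\ell'^{-2},1]$ with $|p_t(\lambda_t)|=\|p_t\|_{\ell'}$. Take
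\[
H=\mathrm{diag}(\lambda_t)_{t\in T},\qquad w^*=e^{-2m}(1,\dots,1),\qquad\chi(w)=-\langle Hw^*,w\rangle.
\]
By \eqref{eq:small}, the assumptions of Lemma~\ref{lem:layer} hold with $\alpha=\ell'^{-2}-2iN^{-2}$ and $\beta=1+2iN^{-2}$, and $\|w^*\|^2\leq N^{-2}$. Recursion \eqref{eq:w} gives $w_t-w^*=-p_t(H)w^*$. We obtain a function $f_{\ell'}$, with minimizer $\tilde x^*=(x^*,w^*)$, on which the method forms points $\tilde x_t$ such that
\begin{equation}\label{eq:layer1}
\|\tilde x_t-\tilde x^*\|\geq e^{-2m}\|p_t\|_{\ell'},\qquad t\in T.
\end{equation}
The polynomials $p_t$ are the same for all $\ell'\in\Lambda$. We may therefore choose $\ell'$ in terms of them.

\emph{Proof of (a).} Here $N\in T$. By Lemma~\ref{lem:poly} with $D=11N/J$, some $\ell'\in\Lambda$ satisfies $\|p_N\|_{\ell'}>e^{-11N/(\ell'J)}$. Take $\tilde f=f_{\ell'}$. By \eqref{eq:window} and \eqref{eq:layer1},
\[
\|\tilde x_N-\tilde x^*\|\geq e^{-13N/(\ell'J)}.
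\]
By \eqref{eq:slack}, the Hessian of $\tilde f$ lies between $\mu\,\mathrm{Id}$ and $2\,\mathrm{Id}$ with $\mu=\ell'^{-2}/2$. Thus $\sqrt\kappa=1/(2\ell')\geq N^{-1/3}/4$. We also have $0<\tilde f(0)-\tilde f^*\leq\|\tilde x^*\|^2\leq2$, and $\mu/4\geq e^{-m}$ by \eqref{eq:small}. Hence
\[
\frac{\tilde f(\tilde x_N)-\tilde f^*}{\tilde f(0)-\tilde f^*}\geq\frac\mu4\,e^{-26N/(\ell'J)}\geq e^{-27N/(\ell'J)}=e^{-54\sqrt\kappa N/J}.
\]

\emph{Proof of (b).} Here $|T|\leq N$. Let $D=N/\sqrt J$, and call $t\in T$ \emph{good for $\ell'$} if $\|p_t\|_{\ell'}\leq e^{-D/\ell'}$. By Lemma~\ref{lem:poly}, each index is good for at most $10\sqrt J$ of the $J$ scales in $\Lambda$. Some $\ell'\in\Lambda$ therefore has a number $k$ of good indices with
\[
k\leq\min\{N,\;10N/\sqrt J\}.
\]

Apply Lemma~\ref{lem:layer} a second time, to $f_{\ell'}$ and the same phase, with $R'=e^{-2m-D/\ell'}$. This is allowed because the points formed before phase $i$ are at distance at least $e^{-m}\geq R'$ from $\tilde x^*$. By \eqref{eq:layer1}, the resulting set $I'$ contains only good indices, so $|I'|\leq k$. Take $H=\ell'^{-2}\mathrm{Id}$ on $\R^{k+1}$, and let $\chi$ be given by Lemma~\ref{lem:chain} with scale $\ell'$ and $\delta=R'e^{-m}$. By \eqref{eq:small}, the assumptions of Lemma~\ref{lem:layer} hold with $\alpha=\ell'^{-2}-(2i+1)N^{-2}$ and $\beta=1+(2i+1)N^{-2}$. The squared norm of the minimizer again increases by at most $N^{-2}$.

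Consider recursion \eqref{eq:w} for this second layer. The terms $Hw_s$ do not enlarge the support. By Lemma~\ref{lem:chain}(b), each index of $I'$ enlarges it by at most one coordinate. Coordinate $k+1$ of $w_t$ is thus zero for all $t\in T$, whereas that of the minimizer is $\delta\rho_{\ell'}^{\,k+1}$. By \eqref{eq:rho} and \eqref{eq:window},
\[
-\ln\big(\delta\rho_{\ell'}^{\,k+1}\big)\leq3m+\frac{D+2.2(k+1)}{\ell'}\leq4m+\frac{23N}{\ell'\sqrt J}\leq\frac{27N}{\ell'\sqrt J}.
\]
This is the required lower bound on the distance of all points formed before phase $i+1$. Phase $i$ still ends with a test, the two layers have widened the Hessian bounds by $2N^{-2}$, and $\ell'\sqrt J/27\leq2N^{1/3}$ by \eqref{eq:window}. The new function is therefore $(\ell',\sqrt J/27)$-hard before phase $i+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Choose an absolute constant $C_1\geq\max\{N_0,64\}$ such that all $y\geq C_1$ satisfy
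\[
\lfloor y/6\rfloor\geq y/7\qquad\text{and}\qquad\sqrt{y/7}\geq27\,y^{1/3}.
\]
If $\lg_{r+1}N<C_1$, the function $g_N$ and \eqref{eq:classical} prove the claim with $C=13C_1$.

Assume now $\lg_{r+1}N\geq C_1$. Then $N\geq N_0$ and $r<N$, and $\lg_{i+1}N=\log_2(\lg_iN)\geq C_1$ for $0\leq i\leq r$. For these $i$, put
\[
V_i=(\lg_iN)^{1/3},\qquad J_i=\lfloor\tfrac12\log_2V_i\rfloor=\lfloor\tfrac16\lg_{i+1}N\rfloor.
\]
By the choice of $C_1$, we have $V_i\geq4$ and $J_i\geq\frac17\lg_{i+1}N$. For $i<r$, we also have $\sqrt{J_i}/27\geq V_{i+1}$.

No point is formed before phase $0$, so the function $\frac12(x-1)^2$ on $\R$ is $(2,V_0)$-hard before phase $0$. Suppose that we have a function that is $(\ell_i,V_i)$-hard before phase $i$. If this phase ends with a test, then $i<r$, and Proposition~\ref{prop:phase}(b) gives a function that is $(\ell_{i+1},V_{i+1})$-hard before phase $i+1$. Since the method has $r$ tests, we eventually reach some $i\leq r$ for which phase $i$ ends with the output. Proposition~\ref{prop:phase}(a) then applies with $J_i\geq\frac17\lg_{r+1}N$. This proves the claim with $C=378$.\qed

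\subsection{Proof of Theorem~\ref{thm:any}(ii)}

If $\sigma$ is below any given absolute constant, take $n=N$ and use \eqref{eq:classical}. We may thus assume that $\sigma$ is large. Then $N$ is large, $r\leq\log_2N$, and the integer
\[
s=\Big\lfloor\frac{\log_2N}{6(r+1)}\Big\rfloor
\]
satisfies $s\geq4$ and $\lfloor s/2\rfloor-1\geq\sigma/20$.

Let $n_j=2^{js}\lceil\sqrt N\rceil$ for $0\leq j\leq r+1$. These times lie in $[\sqrt N,N]$. Run the method on $g_N$. One of the $r+1$ intervals $(n_j,n_{j+1}]$ contains no test time. Let $n=n_{j+1}$, and let $i\leq r$ be the number of tests made up to time $n_j$.

Stop the method at time $n$, with output $\hat x_n$. This gives a method with budget $n$ whose phase $i$ on $g_N$ ends with the output. By \eqref{eq:classical}, the points formed before this phase are at distance at least
\[
3^{-n_j}\geq e^{-2n_j}=e^{-n/(2V)},\qquad V=2^{s-2},
\]
from the minimizer. Since $2V\leq N^{1/6}\leq n^{1/3}$, the function $g_N$ is $(2,V)$-hard before phase $i$ for the budget $n$. Proposition~\ref{prop:phase}(a), with $n$ in place of $N$ and $J=\lfloor s/2\rfloor-1\geq\sigma/20$, completes the proof.\qed

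\begin{thebibliography}{99}\small

\bibitem{AAAK} A.~Agarwal, S.~Agarwal, S.~Assadi, and S.~Khanna, \emph{Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons}, COLT, 2017.

\bibitem{AKL} T.~Alamo, P.~Krupa, and D.~Limon, \emph{Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition}, arXiv:2102.12387, 2021.

\bibitem{AS} Y.~Arjevani and O.~Shamir, \emph{On the iteration complexity of oblivious first-order optimization algorithms}, ICML, 2016.

\bibitem{Free} J.-F.~Aujol, L.~Calatroni, C.~Dossal, H.~Labarri\`ere, and A.~Rondepierre, \emph{Parameter-free FISTA by adaptive restart and backtracking}, arXiv:2307.14323, 2023.

\bibitem{ADR} J.-F.~Aujol, C.~Dossal, and A.~Rondepierre, \emph{FISTA is an automatic geometrically optimized algorithm for strongly convex functions}, Math. Program., 204 (2024).

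\bibitem{BT} A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009).

\bibitem{DT} Y.~Drori and M.~Teboulle, \emph{Performance of first-order methods for smooth convex minimization: a novel approach}, Math. Program., 145 (2014).

\bibitem{FQ19} O.~Fercoq and Z.~Qu, \emph{Adaptive restart of accelerated gradient methods under local quadratic growth condition}, IMA J. Numer. Anal., 39 (2019).

\bibitem{FQ20} O.~Fercoq and Z.~Qu, \emph{Restarting the accelerated coordinate descent method with a rough strong convexity estimate}, Comput. Optim. Appl., 75 (2020).

\bibitem{IT} K.~G.~Ivanov and V.~Totik, \emph{Fast decreasing polynomials}, Constr. Approx., 6 (1990).

\bibitem{JTZ} L.~Jiang, K.~Tang, and Z.~Zhang, \emph{Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness}, arXiv:2607.11878, 2026.

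\bibitem{KVDG} I.~Kuruzov, A.~Vyguzov, I.~Dorofeev, and A.~Gasnikov, \emph{Universal restart-free proximal acceleration with upper and lower curvature adaptation}, arXiv:2611.41731, 2026.

\bibitem{LX} Q.~Lin and L.~Xiao, \emph{An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization}, Comput. Optim. Appl., 60 (2015).

\bibitem{LSZ} M.~Luby, A.~Sinclair, and D.~Zuckerman, \emph{Optimal speedup of Las Vegas algorithms}, Inform. Process. Lett., 47 (1993).

\bibitem{NNG} I.~Necoara, Y.~Nesterov, and F.~Glineur, \emph{Linear convergence of first order methods for non-strongly convex optimization}, Math. Program., 175 (2019).

\bibitem{NY} A.~S.~Nemirovski and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes04} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Nes13} Y.~Nesterov, \emph{Gradient methods for minimizing composite functions}, Math. Program., 140 (2013).

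\bibitem{RdA} V.~Roulet and A.~d'Aspremont, \emph{Sharpness, restart, and acceleration}, SIAM J. Optim., 30 (2020).

\bibitem{WG} Y.~Wu and B.~Grimmer, \emph{A parameter-free restart scheme without logarithmic overheads in sublinear regimes}, arXiv:2605.30502, 2026.

\end{thebibliography}
\end{document}
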